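# Optimal Convergence Rates of Cycle Spinning for Wavelet-Regularized Inverse Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cycle spinning changes the shift of the wavelet basis at every step of iterative thresholding. Kamilov, Bostan, and Unser showed that it minimizes a shift-invariant cost, with a bound of order $1/\sqrt T$ after $T$ iterations. We prove that the same iteration, run with explicit step-sizes that need no tuning, has error $O(1/T^2)$ on every fixed problem. The forward operator is arbitrary and the minimizer need not be unique. A Haar example shows that no choice of shifts and of step-sizes in the standard range does better. For denoising, we obtain linear convergence for almost all data.**

***Index Terms*—Cycle spinning, incremental proximal methods, linear inverse problems, lower bounds.**

## I. Introduction

Many reconstruction tasks ask for a signal $x\in\mathbb R^N$ given measurements

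$$y=Hx+\text{noise},\tag{1}$$

where $H\in\mathbb R^{M\times N}$ may be rank deficient. Let $W_1,\dots,W_K$ be the shifts of an orthogonal wavelet transform. A shift-invariant estimate is obtained by minimizing

$$f(x)=\frac12\|y-Hx\|^2+\frac1K\sum_{k=1}^K R_k(x),\qquad R_k(x)=\lambda\|W_kx\|_1 .\tag{2}$$

The proximal operator of each $R_k$ is a soft-thresholding in the basis $W_k$. Cycle spinning [1], in the form used for inverse problems [2], applies one of these operators per iteration:

$$x^t=\operatorname{prox}_{\gamma_tR_{k_t}}\!\big(x^{t-1}-\gamma_tH^\top(Hx^{t-1}-y)\big).\tag{3}$$

Only the current signal is carried from one iteration to the next.

Kamilov, Bostan, and Unser [3] proved that $f(x^t)$ tends to its minimum when the shifts are cyclic, the iterates lie in a bounded feasible set, and $\gamma_t=1/(L\sqrt t)$ with $L>\|H\|^2$. Their analysis gives an averaged bound of order $1/\sqrt t$. They asked whether faster rates are possible and what happens with random shifts.

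Iteration (3) is an incremental proximal method [4]. For such methods and their subgradient counterparts, with a fixed number of nonsmooth terms, the known last-iterate bounds on the cost are of order $1/\sqrt T$, or $1/T$ under strong convexity, up to logarithms [5]–[8]. The classical bound on the distance to the solution in the latter case is $O(1/\sqrt T)$ [9].

To our knowledge, the faster rates in the literature do not cover (3). Rates of order $1/T^2$ have been proved for strongly convex sums of smooth terms with at most one nonsmooth regularizer [6], [10], [11], with lower bounds for constant step-sizes [11], [12]. The linear rates of [13] require the cost to grow linearly away from its minimizers, which (2) generally does not. Primal-dual methods converge linearly on piecewise linear-quadratic problems [14], but they store dual variables for all the shifts.

In this letter, we determine the best rate that (3) itself can achieve.

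## II. Main Results

The upper bounds hold whenever each $R_k$ is *polyhedral*, meaning a maximum of finitely many affine functions, and $f$ has a nonempty set $X^*$ of minimizers. This includes (2), weighted wavelet penalties, and anisotropic total variation (TV). We write $f^*=\min f$ and fix $L>0$ with $L\ge\|H\|^2$.

A *cycle* is a block of iterations $lK+1,\dots,lK+K$. The order of the shifts is *admissible* if every cycle uses each shift once. The cyclic order and every realization of random reshuffling are admissible. All constants may depend on $H$, $y$, $R_1,\dots,R_K$, $L$, and the arbitrary starting point $x^0$. They do not depend on the order, the step-sizes, or the number of iterations.

**Theorem 1:** Given $T\ge1$, run (3) with an admissible order and

$$\gamma_t=\frac1L\min\Big\{1,\frac{T+1-t}{t^2}\Big\},\qquad 1\le t\le T.\tag{4}$$

There is a constant $C$ such that

$$f(x^T)-f^*\le\frac{C}{T^2},\qquad \operatorname{dist}(x^T,X^*)\le\frac CT .\tag{5}$$

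Schedule (4) uses only $L$ and $T$. No strong convexity, nondegeneracy, or boundedness is assumed. The next result treats schedules that do not depend on $T$.

**Theorem 2:** Let the order be admissible, and let $1/L\ge\gamma_1\ge\gamma_2\ge\cdots$ satisfy $\gamma_t\to0$ and $\sum_t\gamma_t=\infty$. Then $x^t$ converges to some $x^\infty\in X^*$, and there are constants $C,\mu>0$ such that

$$\|x^t-x^\infty\|+f(x^t)-f^*\le C\big(\gamma_{\lceil t/2\rceil}+\exp(-\mu t\gamma_t/2)\big).\tag{6}$$

In particular, both errors are $O(t^{-\alpha})$ when $\gamma_t=t^{-\alpha}/L$ with $0<\alpha<1$.

The case $\alpha=1/2$ recovers [3, Theorem 1] without the bounded feasible set and adds a rate for the signals themselves. Both theorems are sharp.

**Theorem 3:** There are a problem (2) and a starting point, with $N=6$, the two shifts of the one-level Haar transform, and an invertible $H$, for which the following holds. Let $x^*$ be the minimizer. For every sequence of shifts, admissible or not, all step-sizes $\gamma_t\in[0,1/\|H\|^2]$, and all $T\ge1$,

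$$f(x^T)-f^*\ge\frac{10^{-4}}{T^2},\qquad\|x^T-x^*\|\ge\frac1{70\,T}.\tag{7}$$

Moreover,

$$f(x^t)-f^*\ge\frac{\gamma_t}2\quad(t\ge1),\qquad\sum_{t\ge1}\big(f(x^t)-f^*\big)=\infty.\tag{8}$$

Bound (7) applies even if the shifts and step-sizes are chosen with knowledge of the solution. By (8), the exact rate of the schedule of [3] on this problem is $1/\sqrt t$. Also, no infinite schedule has error $O(t^{-1-\delta})$ at all times for any $\delta>0$, so the dependence of (4) on $T$ is necessary.

Denoising allows a much faster rate.

**Theorem 4:** Let $H=I$. For positive integers $m,n$, run $T=2nK$ iterations with an admissible order and

$$\gamma_{lK+i}=\frac1{m_l+i},\qquad m_l=m\Big(1+\frac1m\Big)^{\max\{l-n,\,0\}},\qquad l\ge0,\ 1\le i\le K.\tag{9}$$

For Lebesgue-almost every $y$, there are constants $\bar m$ and $C$ such that, for all $m\ge\bar m$ and $n\ge1$,

$$\|x^T-x^*\|+f(x^T)-f^*\le C\,(1+1/m)^{-T/(2K)}.\tag{10}$$

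A fixed $m\ge\bar m$ gives a linear rate. The choice $m=\lceil\sqrt n\,\rceil$ needs no tuning and gives $O(\exp(-c\sqrt T))$ for some $c>0$.

The proofs are in the Appendix. They split $f-f^*$ into a quadratic part and a polyhedral part. The main step shows that changing the shift perturbs the trajectory by $O(\gamma)$, uniformly in time, where the usual argument gives $O(\sqrt\gamma)$. Step-sizes of order $1/T$ therefore make the quadratic part $O(1/T^2)$. The polyhedral part then follows the current step-size, which (4) brings down to order $1/T^2$.

## III. Examples

Two examples that can be analyzed exactly show the limits of Theorem 1.

The first concerns independent random shifts. Take $N=4$, $H=I$, $\lambda=\sqrt2$, the two shifts of the one-level periodic Haar transform, and $y=(12,8,5,1)$. In the region $x_1>x_2>x_3>x_4>0$, we have $R_1=2x_1+2x_3$ and $R_2=2x_1+2x_2$. Hence $x^*=(10,7,4,1)$.

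Start from $x^0=x^*+(0,1,-1,0)$ and use deterministic step-sizes in $[0,1]$. Then $x^t=x^*+a_t(0,1,-1,0)$, where $a_t=(1-\gamma_t)a_{t-1}\pm\gamma_t\in[-1,1]$ and the sign is determined by $k_t$. Moreover, $f(x^t)-f^*=a_t^2$. For independent uniform shifts,

$$\mathbb E a_t^2=(1-\gamma_t)^2\,\mathbb Ea_{t-1}^2+\gamma_t^2\ge\frac{\mathbb Ea_{t-1}^2}{1+\mathbb Ea_{t-1}^2}.$$

Thus $\mathbb Ef(x^T)-f^*\ge1/(T+1)$, which is the familiar variance barrier of stochastic approximation. Random shifts retain the rate (5) when drawn without replacement, but can lose it when drawn independently.

The second example concerns the constant $C$. Take $N=2$, $H=0$, $y=0$, $x^0=(1,0)$, and $R_{1,2}(x)=|x_1\sin\theta\pm x_2\cos\theta|$ with $0<\theta\le\pi/4$. The two normals have a nonpositive inner product, so the iterates stay in the wedge where both linear forms are nonnegative. There $f=x_1\sin\theta$, and a step lowers $x_1$ by at most $2x_1\sin^2\theta$.

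For $\sin\theta=1/(2\sqrt T)$, every schedule therefore gives $f(x^T)-f^*\ge1/(4\sqrt T)$. Hence $C$ must depend on the geometry of the regularizers. It cannot be bounded through Lipschitz constants and the initial distance alone.

## IV. Conclusion and Future Work

With step-sizes at most $1/\|H\|^2$, the best rate that cycle spinning can guarantee on every fixed problem is $1/T^2$ for the cost and $1/T$ for the signal. Reaching it requires neither momentum nor additional memory. For almost all denoising problems, the same iteration can be made to converge linearly.

Our constants may be very large, and it would be useful to estimate them for specific wavelets. The proofs also rely on polyhedrality, which leaves open the optimal rate for penalties such as isotropic TV.

## V. Appendix

### A. Useful Facts from Convex Analysis

For a finite convex function $R$, the operator $\operatorname{prox}_{\gamma R}$ is nonexpansive, and $x=\operatorname{prox}_{\gamma R}(z)$ if and only if $z-x\in\gamma\,\partial R(x)$. In that case, for every $p$,

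$$\|x-p\|^2\le\|z-p\|^2-\|z-x\|^2-2\gamma\big(R(x)-R(p)\big).\tag{11}$$

If $R$ is polyhedral, $\partial R(x)$ is the convex hull of the slopes of the pieces active at $x$. In particular, $\partial R(x')\subseteq\partial R(x)$ for all $x'$ near $x$.

We also use Hoffman's bound [15]: for a consistent finite system of linear equations and inequalities, the distance of any point to the solution set is at most a constant times its largest constraint violation.

The next two lemmas are essentially known, and we prove them for completeness. All projectors are linear and orthogonal.

**Lemma 1:** For a polyhedral $R$, there is a finite set $\mathcal P$ of projectors such that, for all $\gamma>0$ and all $z,z'$,

$$\operatorname{prox}_{\gamma R}(z)-\operatorname{prox}_{\gamma R}(z')=Q(z-z')\quad\text{for some }Q\in\operatorname{conv}\mathcal P.$$

*Proof:* Let $a_i$ be the slopes of the pieces. For a nonempty index set $J$, let $F_J$ be the polyhedron on which all pieces in $J$ are active. Let $P_J$ project onto $\{v:\langle a_i-a_j,v\rangle=0\ \text{for all }i,j\in J\}$.

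The polyhedra $Z_J=F_J+\gamma\operatorname{conv}\{a_i:i\in J\}$ cover $\mathbb R^N$. The proximal operator maps a point $p+\gamma g$ of this sum to $p$. Hence the claim holds with $Q=P_J$ when $z,z'\in Z_J$. In general, cut the segment $[z,z']$ into finitely many segments, each contained in one $Z_J$, and add the increments. ■

**Lemma 2:** For a finite set $\mathcal P$ of projectors, there is $\kappa$ such that every finite trajectory $v_j=Q_jv_{j-1}$ with $Q_j\in\operatorname{conv}\mathcal P$ has length $\sum_j\|v_j-v_{j-1}\|\le\kappa\|v_0\|$.

For finite-length results of this kind, see [16], [17]. The function $\nu$ below comes from the theory of paracontracting matrices [16].

*Proof:* First let all $Q_j$ belong to $\mathcal P$. We show by induction on $|\mathcal P|$ that the length of $v_0,\dots,v_n$ is at most $\kappa(\|v_0\|^2-\|v_n\|^2)^{1/2}$. For one projector, $\kappa=1$ works. Suppose that $\kappa'\ge1$ works for all proper subsets.

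Let $S$ be the intersection of the ranges. Removing the component in $S$ changes neither side, so assume $v_j\in S^\perp$. By equivalence of norms, there is $\delta\in(0,1]$ such that $\max_{P\in\mathcal P}\|v-Pv\|\ge\delta\|v\|$ on $S^\perp$.

Cut the trajectory into consecutive stretches, closing a stretch as soon as it has used every projector. Apply the induction hypothesis to all but the last step of a stretch from $v_a$ to $v_b$. This bounds its length by $(\kappa'+1)(\|v_a\|^2-\|v_b\|^2)^{1/2}$. A closed stretch meets every range, so its length is at least $\delta\|v_a\|$. It therefore satisfies $\|v_b\|\le\omega\|v_a\|$, where $\omega=(1-\delta^2/(\kappa'+1)^2)^{1/2}<1$.

If no stretch is closed, $\kappa'$ works. Otherwise the total length is at most $(\kappa'+1)\|v_0\|/(1-\omega)$, while $\|v_0\|^2-\|v_n\|^2\ge(1-\omega^2)\|v_0\|^2$. This completes the induction.

Now let $\nu(v)$ be the supremum of the lengths of these trajectories started at $v$. It is a supremum of seminorms, hence convex, and $0\le\nu(v)\le\kappa\|v\|$. By definition,

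$$\|v-Qv\|+\nu(Qv)\le\nu(v)\qquad(Q\in\mathcal P).$$

The left side is convex in $Q$, so the inequality extends to $\operatorname{conv}\mathcal P$. Summing it along a trajectory proves the lemma. ■

### B. General Model

Let $d(x)=\frac12\|y-Hx\|^2$ and fix $x^*\in X^*$. By optimality, there are $g_k\in\partial R_k(x^*)$ such that the vectors $\xi_k=\nabla d(x^*)+g_k$ satisfy $\sum_k\xi_k=0$. Define

$$q(x)=\tfrac12\|H(x-x^*)\|^2,\qquad B_k(x)=R_k(x)-R_k(x^*)-\langle g_k,x-x^*\rangle,\qquad B=\frac1K\sum_kB_k .$$

These functions are nonnegative, and $f-f^*=q+B$. Thus $q$ and every $B_k$ vanish on $X^*$. With $Z=\{x:B(x)\le0\}$, we have $X^*=Z\cap\{x:Hx=Hx^*\}$. Hoffman's bound gives $h>0$ such that

$$\operatorname{dist}(x,Z)\le hB(x),\qquad\operatorname{dist}(x,X^*)\le h\big(\sqrt{2q(x)}+B(x)\big).\tag{12}$$

Let $G>0$ bound all $\|\xi_k\|$ and the Lipschitz constants of all $B_k$. We write $(\cdot)_+$ for the positive part and set

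$$D_t=\operatorname{dist}(x^t,X^*),\qquad E_t=\operatorname{dist}(x^t,Z),\qquad\Gamma(s,t)=\sum_{j=s+1}^t\gamma_j .$$

Then

$$E_t\le D_t,\qquad\|\nabla q(x^t)\|\le LD_t,\qquad f(x^t)-f^*\le\tfrac L2D_t^2+GE_t.\tag{13}$$

Iteration (3) becomes

$$x^t=\operatorname{prox}_{\gamma_tB_{k_t}}\!\big(x^{t-1}-\gamma_t\nabla q(x^{t-1})-\gamma_t\xi_{k_t}\big),\tag{14}$$

or equivalently

$$x^t=x^{t-1}-\gamma_tw^t,\qquad w^t=\nabla q(x^{t-1})+\xi_{k_t}+\zeta^t,\qquad\zeta^t\in\partial B_{k_t}(x^t).\tag{15}$$

We compare it with the *reference sequence started at time $s$*:

$$r^s=x^s,\qquad r^t=\operatorname{prox}_{\gamma_tB_{k_t}}\!\big(r^{t-1}-\gamma_t\nabla q(r^{t-1})\big)\quad(t>s).\tag{16}$$

Subtracting the gradients at a solution in this way is a device from variance reduction [18]. Here it is used only in the analysis.

### C. Main Technical Lemmas

The order is admissible throughout this subsection. In Lemmas 3 and 4, the step-sizes are positive, nonincreasing, and at most $1/L$. Lemma 3 is an analogue, for (3), of the Lipschitz continuity of polyhedral Skorokhod maps [19], [20].

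**Lemma 3:** There is a constant $C_1$ such that, for all $t>s\ge0$, the reference sequence started at time $s$ satisfies $\|x^t-r^t\|\le C_1\gamma_{s+1}$.

*Proof:* Let $\mathcal P$ consist of the projectors given by Lemma 1 for $B_1,\dots,B_K$, together with the $2^N$ coordinate projectors of an orthonormal eigenbasis of $H^\top H$. The matrix $A_j=I-\gamma_jH^\top H$ is diagonal in that basis with entries in $[0,1]$, so $A_j\in\operatorname{conv}\mathcal P$. By (14), (16), and Lemma 1,

$$x^j-r^j=Q_j\big(A_j(x^{j-1}-r^{j-1})-\gamma_j\xi_{k_j}\big),\qquad Q_j\in\operatorname{conv}\mathcal P.$$

Fix a unit vector $v$. Set $v_t=Q_tv$ and $v_j=Q_jA_{j+1}v_{j+1}$ for $s<j<t$. Since the matrices are symmetric and $x^s=r^s$,

$$\langle v,x^t-r^t\rangle=-\sum_{j=s+1}^t\langle\gamma_jv_j,\xi_{k_j}\rangle .$$

We have $\|v_j\|\le1$. Lemma 2, applied backward in time, gives $\sum_j\|v_j-v_{j+1}\|\le\kappa$.

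Because $\sum_k\xi_k=0$, the sum of the $\xi_k$ over any subset of the shifts has norm at most $KG/2$. Complete cycles contribute zero, so $\|\sum_{i=s+1}^j\xi_{k_i}\|\le KG$ for all $j$. Summation by parts yields

$$\begin{aligned}|\langle v,x^t-r^t\rangle|&\le KG\Big(\gamma_t+\sum_{j=s+1}^{t-1}\|\gamma_jv_j-\gamma_{j+1}v_{j+1}\|\Big)\\&\le KG\Big(\gamma_t+\sum_{j=s+1}^{t-1}(\gamma_j-\gamma_{j+1})+\kappa\gamma_{s+1}\Big)=(1+\kappa)KG\,\gamma_{s+1}.\end{aligned}$$

The claim follows with $C_1=(1+\kappa)KG$. ■

**Lemma 4:** Along any reference sequence, $\|r^t-p\|$ is nonincreasing for every $p\in X^*$. The iterates satisfy $\|x^t-x^*\|\le\bar D:=\|x^0-x^*\|+C_1/L$. Furthermore, there is a constant $\mu>0$ such that

$$D_t\le2\exp\big(-\mu\Gamma(s,t)\big)D_s+C_1\gamma_{s+1}\qquad(t>s\ge0).\tag{17}$$

*Proof:* Fix $p\in X^*$ and let $z=r^{j-1}-\gamma_j\nabla q(r^{j-1})$. We have $\langle\nabla q(r),r-p\rangle=2q(r)$ and $\|\nabla q(r)\|^2\le2Lq(r)$ for all $r$. Hence

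$$\|z-r^{j-1}\|^2\le2\gamma_jq(r^{j-1}),\qquad\|z-p\|^2\le\|r^{j-1}-p\|^2-2\gamma_jq(r^{j-1}).$$

Combining these with (11) gives

$$\begin{aligned}\|r^{j-1}-p\|^2-\|r^j-p\|^2&\ge2\gamma_jq(r^{j-1})+2\gamma_jB_{k_j}(r^j)+\|z-r^j\|^2\\&\ge\tfrac12\|r^j-r^{j-1}\|^2.\end{aligned}\tag{18}$$

This proves the first claim. The second follows from Lemma 3 with $s=0$. Consequently, every reference sequence also stays within $\bar D$ of $x^*$.

Consider a cycle $a<j\le a+K$ contained in $(s,t]$. Let $p$ be the projection of $r^a$ onto $X^*$, and set $\gamma=\gamma_{a+K}$ and $\Delta=\|r^a-p\|^2-\|r^{a+K}-p\|^2$. By (18) and $L\gamma\le1$,

$$2q(r^a)\le\frac\Delta\gamma,\qquad B_{k_j}(r^j)\le\frac\Delta\gamma,\qquad\|r^j-r^a\|^2\le2K\Delta\le\frac{2K}L\frac\Delta\gamma .$$

Since also $B_{k_j}(r^j)\le G\bar D$, we have $B_{k_j}(r^j)\le(G\bar D\Delta/\gamma)^{1/2}$. Each shift occurs in the cycle, so (12) and the Lipschitz continuity of the $B_k$ imply

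$$\operatorname{dist}(r^a,X^*)\le c_0\sqrt{\Delta/\gamma},\qquad c_0=h\big(1+\sqrt{G\bar D}+G\sqrt{2K/L}\big).$$

With $\mu=\min\{c_0^{-2},L\ln2\}/(2K)$, it follows that

$$\operatorname{dist}(r^{a+K},X^*)^2\le\operatorname{dist}(r^a,X^*)^2-\Delta\le\exp(-2\mu K\gamma_{a+K})\operatorname{dist}(r^a,X^*)^2 .$$

The number $K\gamma_{a+K}$ dominates the sum of the step-sizes in the next cycle. Its sum over the cycles contained in $(s,t]$ is therefore at least $\Gamma(s,t)-2K/L$, since fewer than $2K$ indices are left uncovered. Thus $\operatorname{dist}(r^t,X^*)\le2\exp(-\mu\Gamma(s,t))D_s$, and Lemma 3 gives (17). ■

The last lemma shows that $E_t$ follows the step-size down, even while $D_t$ remains much larger. It adapts the classical argument for sharp minima [21], [13] to the set $Z$, whose points need not minimize $f$.

**Lemma 5:** There are constants $C_2$ and $0<\epsilon\le\min\{1/2,G/L\}$ with the following property. Let $a<b$ be multiples of $K$, and suppose that $D_t\le\epsilon$ for $a\le t<b$. Suppose also that, for every multiple $s$ of $K$ in $[a,b)$,

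$$0<(1-\epsilon)\gamma_{s+1}\le\gamma_j\le\gamma_{s+1}\qquad(s<j\le s+K+1).\tag{19}$$

Then

$$E_b\le C_2\gamma_{b+1}+\Big(E_a-\frac{\Gamma(a,b)}{8h}\Big)_+ .\tag{20}$$

*Proof:* Set $c=42hKG^2+3KG$, $C_2=2c$, and

$$\epsilon=\min\Big\{\frac12,\ \frac GL,\ \frac1{4hL},\ \frac1{12hG},\ \frac K{16hc}\Big\}.$$

Consider a cycle $s<j\le s+K$ and write $\gamma=\gamma_{s+1}$. By (13) and (15), $\|w^j\|\le3G$, so $\|x^j-x^s\|\le3KG\gamma$. The $\xi_{k_j}$ cancel over the cycle, which gives

$$x^{s+K}-x^s=-\gamma\sum_j\zeta^j+\eta,\qquad\eta=-\gamma\sum_j\nabla q(x^{j-1})+\sum_j(\gamma-\gamma_j)w^j .$$

Here $\|\eta\|\le K\gamma(L+3G)\epsilon\le K\gamma/(2h)$.

Let $p$ be the projection of $x^s$ onto $Z$. Since $B_{k_j}(p)=0$, the subgradient inequality gives

$$\langle\zeta^j,x^s-p\rangle\ge B_{k_j}(x^j)-G\|x^j-x^s\|\ge B_{k_j}(x^s)-6KG^2\gamma .$$

By (12), the sum over $j$ is at least $KE_s/h-6K^2G^2\gamma$. Expanding $\|x^{s+K}-p\|^2$, we obtain

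$$E_{s+K}^2\le E_s^2-\frac{K\gamma}hE_s+21K^2G^2\gamma^2 .$$

If $E_s\ge42hKG^2\gamma$, the right side is at most $E_s^2-K\gamma E_s/(2h)$, and so $E_{s+K}\le E_s-K\gamma/(4h)$. Otherwise, $E_{s+K}\le E_s+3KG\gamma\le c\gamma$.

Let $Y_s=(E_s-2c\gamma_{s+1})_+$. We have $\gamma_{s+K+1}\ge(1-\epsilon)\gamma\ge\gamma/2$ and $2c\epsilon\le K/(8h)$. In both cases, therefore,

$$Y_{s+K}\le\big(Y_s-K\gamma/(8h)\big)_+ .$$

Iterating this inequality and using $K\gamma\ge\Gamma(s,s+K)$ proves (20). ■

### D. Proof of Theorem 1

The step-sizes (4) are nonincreasing and satisfy $\gamma_t\le T/(Lt^2)$. Since $D_t\le\bar D$, it suffices by (13) to treat $T$ larger than a constant.

*Distance.* Choose $\theta\in(0,1/2]$ with $2\exp(-\mu/(4L\theta))\le1/18$, and let $C_3=\max\{\bar D,8C_1/L\}$. We show by induction that

$$D_t\le C_3T/t^2\qquad(1\le t\le\theta T).$$

This is immediate for $t\le\sqrt T$. For $\sqrt T<t\le\theta T$, let $s=\lfloor t/2\rfloor\ge t/3$. Then $\gamma_t\ge T/(2Lt^2)$, so $\Gamma(s,t)\ge t\gamma_t/2\ge1/(4L\theta)$. By (17),

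$$D_t\le\frac1{18}\cdot\frac{9C_3T}{t^2}+\frac{4C_1T}{Lt^2}\le\frac{C_3T}{t^2}.$$

Applying (17) once more, with $s=\lfloor\theta T\rfloor\ge\theta T/2$, gives

$$D_t\le\frac{C_4}T\qquad(T/2\le t\le T),\qquad C_4=\frac{4(2C_3+C_1/L)}{\theta^2}.\tag{21}$$

*Cost.* Let $J=\lceil3K/\epsilon\rceil$. Let $a$ be the first multiple of $K$ with $a\ge T/2$, and $b$ the first with $b>T-J$. For large $T$, we have $a<b<T$ and $C_4/T\le\epsilon$. Every multiple $s$ of $K$ in $[a,b)$ satisfies $s\ge T-s\ge J$. Hence

$$\frac{\gamma_{s+K+1}}{\gamma_{s+1}}=\Big(1-\frac K{T-s}\Big)\Big(1-\frac K{s+K+1}\Big)^2\ge1-\frac{3K}J\ge1-\epsilon,$$

and Lemma 5 applies. As $T\to\infty$, we have $E_a\le C_4/T\to0$, whereas

$$\Gamma(a,b)\to\frac1L\int_{1/2}^1\frac{1-\tau}{\tau^2}\,d\tau=\frac{1-\ln2}L>0 .$$

The positive part in (20) thus vanishes for large $T$, and $E_b\le C_2\gamma_{b+1}$.

Fewer than $J$ iterations remain, and each moves the signal by at most $3G\gamma_{b+1}$. Since $\gamma_{b+1}\le4J/(LT^2)$,

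$$E_T\le\frac{4J(C_2+3GJ)}{LT^2}.$$

Together with (13) and (21), this proves (5). ■

### E. Proof of Theorem 2

Letting $t\to\infty$ and then $s\to\infty$ in (17) shows that $D_t\to0$. Let $p$ be the projection of $x^t$ onto $X^*$. The reference sequence started at time $t$ stays within $D_t$ of $p$. By Lemma 3,

$$\|x^{t'}-x^t\|\le2D_t+C_1\gamma_{t+1}\qquad(t'>t).$$

The iterates therefore form a Cauchy sequence. Their limit $x^\infty$ lies in $X^*$, and $\|x^\infty-x^t\|$ obeys the same bound. Finally, (17) with $s=\lfloor t/2\rfloor$ gives

$$D_t\le2\bar D\exp(-\mu t\gamma_t/2)+C_1\gamma_{\lceil t/2\rceil},$$

and (13) gives $f(x^t)-f^*\le(L\bar D/2+G)D_t$. ■

### F. Proof of Theorem 3

Take $\lambda=\sqrt2$. Then $R_k$ is the sum of $|x_i-x_j|+|x_i+x_j|$ over the pairs $(1,2),(3,4),(5,6)$ for $k=1$, and over $(2,3),(4,5),(6,1)$ for $k=2$. Define $H$, $y$, and $x^*$ by

$$H=\operatorname{diag}(\sqrt3,1,1,1,\sqrt3,1),\qquad H^\top y=\tfrac12(25,11,2,11,25,16),\qquad x^*=(4,4,1,4,4,6).$$

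Let $v_1=(x_1-x_2)/2$, $v_2=(x_5-x_4)/2$, and $\ell(x)=x_1+x_2+x_4+x_5+2x_6$. On the open set

$$\Omega=\{x:0<x_3<x_i<x_6\ \text{for }i=1,2,4,5\},$$

direct substitution gives

$$R_k=\ell+2|v_k|-2v_{3-k},\qquad d+\ell=\text{const}+\tfrac12\|H(x-x^*)\|^2+v_1+v_2 .\tag{22}$$

Hence

$$f(x)-f(x^*)=\tfrac12\|H(x-x^*)\|^2+|v_1|+|v_2|\qquad(x\in\Omega).\tag{23}$$

Since $x^*\in\Omega$, it is the minimizer of $f$.

Consider the points

$$x=x^*+(v_1-u_1,\,-v_1-u_1,\,0,\,-v_2-u_2,\,v_2-u_2,\,0),\qquad u_j,v_j\in[0,1],$$

all of which lie in $\Omega$. Computed with (22), a step with shift $k$ and step-size $\gamma\in[0,1/3]$ leaves $x_3$ and $x_6$ unchanged and gives

$$u_j'=(1-2\gamma)u_j+\gamma v_j,\qquad v_j'=\begin{cases}(1-2\gamma)v_j+\gamma u_j+\gamma/2,&j\ne k,\\[2pt]\big((1-2\gamma)v_j+\gamma u_j-3\gamma/2\big)_+,&j=k.\end{cases}\tag{24}$$

In the second case, the threshold is $\gamma$ and its argument is at least $-\gamma/2$, so no negative value occurs. The new coordinates are again in $[0,1]$. The new point thus lies in $\Omega$ and is a local, hence global, minimizer of the true proximal problem. So (24) describes (3) exactly.

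Start from $u_1=u_2=1/2$ and $v_1=v_2=0$. Let $\Phi=\sum_j(u_j+v_j^2/3)$, so that $\Phi_0=1$. From (24),

$$(v_j')^2\ge(1-2\gamma)^2v_j^2+\gamma^2/4\quad(j\ne k),\qquad(v_k')^2\ge(1-2\gamma)^2v_k^2-3\gamma v_k .$$

In $\Phi$, the last negative term is cancelled by the term $\gamma v_k$ of $u_k'$. Therefore

$$\Phi_t\ge(1-2\gamma_t)^2\Phi_{t-1}+\frac{\gamma_t^2}{12}\ge\frac1{\Phi_{t-1}^{-1}+48}.$$

The second inequality is Cauchy–Schwarz applied to $1=(1-2\gamma_t)+2\gamma_t$. It follows that $\Phi_T\ge1/(49T)$. On the other hand, $\Phi\le\sum_j(u_j+v_j)\le\sqrt2\,\|x-x^*\|$, and (23) gives $f(x)-f^*\ge\frac12\|x-x^*\|^2$. This proves (7).

By (24), one of the $v_j$ is at least $\gamma_t/2$ after step $t$. With (23), this gives the first part of (8), and also the second when $\sum_t\gamma_t=\infty$. If $\sum_t\gamma_t<\infty$, then $u_1\ge\frac12\prod_t(1-2\gamma_t)>0$ at all times. The error is then bounded away from zero, and the series again diverges. ■

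### G. Proof of Theorem 4

We may take $L=1$. Write $e^t=x^t-x^*$ and $R=\frac1K\sum_kR_k$. Optimality means that $y-x^*\in\partial R(x^*)$.

*The exceptional data.* The map $\partial R$ takes finitely many values, each a polytope $S$. The points with $\partial R(x)=S$ lie in a translate of $V_S=(S-S)^\perp$, because any two of them satisfy $R(x)-R(x')=\langle g,x-x'\rangle$ for all $g\in S$.

If $y-x^*$ is on the relative boundary of $S=\partial R(x^*)$, then $y$ lies in the sum of that translate and the relative boundary of $S$. This sum is a null set. We exclude these finitely many sets.

Let $V=V_{\partial R(x^*)}$, with projector $P_V$. Then $\partial B(x^*)=\partial R(x^*)-(y-x^*)$ is a neighborhood of $0$ in $V^\perp$. The subgradient inequality gives $Z\subseteq x^*+V$, and hence

$$\|e^t\|\le\|P_Ve^t\|+E_t.\tag{25}$$

Every $\partial B_k(x^*)$ contains $0$, so $\partial B_k(x^*)\subseteq K\,\partial B(x^*)\subseteq V^\perp$. We can therefore choose $\rho\in(0,\epsilon]$ such that $\partial B_k(x)\subseteq V^\perp$ for all $k$ whenever $\|x-x^*\|\le\rho$.

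*Localization.* The proximal operator in (14) fixes $x^*$, so

$$\|e^t\|\le\|(1-\gamma_t)e^{t-1}-\gamma_t\xi_{k_t}\| .$$

Thus $\|e^t\|\le\max\{\|e^0\|,G\}$, and $\|e^t-e^{t-1}\|=O(\gamma_t)$ by (15). For $lK<t\le(l+1)K$, we have $\gamma_t=1/m_l+O(m_l^{-2})$. Squaring the last display gives

$$\|e^t\|^2\le\|e^{t-1}\|^2-\frac2{m_l}\big(\|e^{lK}\|^2+\langle e^{lK},\xi_{k_t}\rangle\big)+O(m_l^{-2}),$$

with constants independent of $l$, $m$, and $n$. Summing over the cycle, we obtain a constant $C_5$ with

$$\|e^{(l+1)K}\|^2\le(1-2K/m_l)\|e^{lK}\|^2+C_5/m_l^2 .$$

For $m\ge2K$, induction yields

$$\|e^{lK}\|^2\le\|e^0\|^2\exp\big(-2K\min\{l,n\}/m\big)+\frac{C_5}{2Km}.$$

Consequently, there are integer constants $\beta\ge1$ and $\bar m\ge K/\epsilon$ such that $\|e^t\|\le\rho$ for all $t\ge a:=\beta mK$, provided that $m\ge\bar m$ and $n\ge\beta m$.

If $n<(\beta+16h\rho)m$, then $(1+1/m)^{-n}$ is bounded below by a positive constant, and (10) follows from the boundedness of $e^t$. We may thus assume $n\ge(\beta+16h\rho)m$.

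*The component in $V$.* For $t>a$, projecting (15) gives

$$P_Ve^t=(1-\gamma_t)P_Ve^{t-1}-\gamma_tP_V\xi_{k_t}.$$

Multiply this identity at $t=lK+i$ by $m_l+i$ and sum over $i$. The sum telescopes and the $\xi_k$ cancel, leaving

$$(m_l+K)P_Ve^{(l+1)K}=m_lP_Ve^{lK}\qquad(l\ge\beta m).$$

Therefore $\|P_Ve^T\|\le\rho(1+1/m)^{-(n-\beta m)}\le\rho\exp(\beta)(1+1/m)^{-n}$.

*The distance to $Z$.* Since $K/m\le\epsilon$, the step-sizes (9) satisfy (19). Moreover,

$$\Gamma(a,T)\ge\frac{n-\beta m}{2m}\ge8h\rho\ge8hE_a .$$

Lemma 5 with $b=T$ gives $E_T\le C_2\gamma_{T+1}\le C_2(1+1/m)^{-n}$. The bound (10) now follows from (25) and (13). ■
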